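# The Critical Power: GradPower Cancels the Leading Bias of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

GradPower feeds $\varphi_p(g)=\mathrm{sign}(g)|g|^p$ to an unchanged optimizer. With Adam, one power slightly above $1$ has been reported to help across many models and datasets. We prove that Adam has a **critical power** $p^\star>1$ that depends **only on $(\beta_1,\beta_2)$**. At this power, the bias created by the transformation cancels the leading bias of Adam, simultaneously for all coordinates, losses and noise distributions.

With batch size $B$, fixed momentum parameters and negligible $\epsilon$, Adam has an error floor of order $B^{-1}$ under skewed noise. At the critical power, the floor on smooth non-convex problems is $\mathcal O(B^{-1-\min(p^\star,2)/2})$ under a fifth-moment condition, and $\mathcal O(B^{-2})$ if Cramér's condition also holds. The first rate is sharp when $p^\star<2$, and no non-critical power improves on $B^{-1}$ in general. For $(\beta_1,\beta_2)=(0.9,0.95)$, we prove $1.07<p^\star<1.2$.

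## 1 Introduction

Adam (Kingma & Ba, 2015) is the standard optimizer for language model pre-training. Wang et al. (2025) found that raising each mini-batch gradient coordinate to the signed power $p=1.2$ lowers its terminal loss. This value was tuned once and then transferred across architectures, model sizes and datasets.

The transfer calls for an explanation. A nonlinear transformation of an unbiased gradient is generally biased, and one would expect the best transformation to depend on the noise distribution. The analysis of Wang et al. treats uniform noise in one dimension and compares upper bounds for AdaGrad. That comparison assumes that $\mathbb E[\varphi_p(g_i)]$ has the sign of the true gradient, which can fail under skewed noise. It leaves open the central question: *is there one power $p\neq1$ that provably improves Adam for general mini-batch noise?*

We show that there is. Adam underweights a large gradient because that gradient also enters its denominator. A power $p>1$ overweights it. To leading order, both effects are multiples of the same quantity, the skewness of the noise. They therefore cancel at a power that requires no knowledge of the problem. **Our contributions** are the following.

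- **A universal power.** We define an explicit function $\kappa(p)$ from $(\beta_1,\beta_2)$ and call its zeros *critical*. A critical power always exists, and every critical power exceeds $1$. For $\beta_2$ near $1$ it is unique, with
$$p^\star\approx1+3\,\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.$$

- **A higher-order guarantee.** We analyze AdamPower itself, with momentum, bias correction and state-dependent noise, on non-convex objectives. It converges at rate $\widetilde{\mathcal O}((BT)^{-1/4}+T^{-1/2})$ to a floor whose $B^{-1}$ term is proportional to $|\kappa(p)|$. The constants are independent of the dimension, and discrete noise is allowed.

- **Matching lower bounds.** On every strongly convex problem in our class with skewed noise at the minimizer, no constant learning rate brings Adam below order $B^{-1}$. The same holds for every non-critical $p\ge1$. One least-squares problem shows that $p<1$ does not help and that the improved floor is sharp when $p^\star<2$.

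**Notations.** We write $Z,Z_0,Z_1,\dots$ for independent standard Gaussians, $\boldsymbol Z=(Z_k)_{k\ge0}$, and $\Phi$ for their distribution function. The Hermite polynomials are $\mathrm{He}_m$, so $\mathrm{He}_3(x)=x^3-3x$. We set $\bar p=\min(p,2)$ and $\hat p=\max(p,1)$. The positive constants $c,C$ may change from line to line.

## 2 Related Works

**The bias of Adam.** Reddi et al. (2018) showed that Adam with fixed momentum parameters can miss the minimizer. Standard non-convex guarantees contain a residual, of order $B^{-1/2}$ in gradient norm in Zaheer et al. (2018), or vanishing as $\beta_2\to1$ in Défossez et al. (2022).

The closest works are Dereich & Jentzen (2024) and Dereich et al. (2025). They study the mean update at a frozen parameter, the *Adam vector field*, which we also use. They prove a bias of $\mathcal O(B^{-1})$, refined to $\mathcal O((1-\beta_2)/B)$, for strongly convex problems with fixed $\epsilon>0$; the latter result assumes bounded iterates. They also show that asymmetric two-point data prevent convergence to the minimizer. Our guarantee goes beyond order $B^{-1}$, without convexity and without help from $\epsilon$. Our lower bound converts a mean-update estimate into a displacement estimate, a strategy also used by Kim (2026) in a different regime.

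**Removing the bias.** AMSGrad (Reddi et al., 2018), AdaShift (Zhou et al., 2019), ADOPT (Taniguchi et al., 2024) and cross-fitting (Nayak et al., 2026) address the bias by changing how the denominator is formed. We ask what a fixed transformation of the input can achieve when Adam is left as it is.

**Power transformations and skewness.** Signed powers of gradients appear in the Powerball method (Yuan et al., 2019) and were combined with Adam by Baiesi (2019), in both cases with $p<1$. In statistics, removing skewness by a transformation goes back to Wilson & Hilferty (1931). Johnson (1978) and Hall (1992) correct the Studentized mean using an estimate of the skewness; the critical power needs no such estimate. Our Fourier arguments adapt classical techniques of Esseen (1945). Expansions for smooth test functions without Cramér's condition were developed by Götze & Hipp (1978).

## 3 The Critical Power

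Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$. Let $\boldsymbol g_t$ be the average of $B$ fresh i.i.d. sample gradients at $\boldsymbol\theta_{t-1}$. Starting from a fixed $\boldsymbol\theta_0$ and $\boldsymbol m_0=\boldsymbol v_0=0$, **AdamPower** performs the coordinatewise updates
$$\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\varphi_p(\boldsymbol g_t),\qquad \boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\varphi_p(\boldsymbol g_t)^2,$$
$$\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\boldsymbol u_t,\qquad \boldsymbol u_t=\frac{\boldsymbol m_t/(1-\beta_1^t)}{\sqrt{\boldsymbol v_t/(1-\beta_2^t)}+\epsilon}.$$
We allow $\epsilon=0$, with $0/0=0$. The case $p=1$ is Adam.

**Why powers.** Powers are the only odd increasing transformations that keep Adam independent of the scale of the loss.

**Proposition 3.1.** *Let $\varphi$ be odd and strictly increasing, and let $\epsilon=0$. The updates of Adam applied to $\varphi(g_t)$ are invariant under all positive rescalings of all gradient sequences if and only if $\varphi=c\varphi_p$ for some $c,p>0$.*

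**The bias coefficient.** Let $a_k=(1-\beta_1)\beta_1^k$ and $b_k=(1-\beta_2)\beta_2^k$. For a gradient history $\boldsymbol x=(x_k)_{k\ge0}$, listed from the most recent entry, define
$$V(\boldsymbol x)=\sum_{k\ge0} b_k|x_k|^{2p},\qquad U(\boldsymbol x)=\frac{\sum_{k\ge0}a_k\varphi_p(x_k)}{\sqrt{V(\boldsymbol x)}}.$$
With $V=V(\boldsymbol Z)$, set
$$A(p)=\sum_ka_k\,\mathbb E\frac{|Z_k|^{p+1}}{\sqrt V},\qquad Q(p)=\frac1{A(p)}\sum_ka_k\,\mathbb E\left[\frac{|Z_k|^{p+1}}{\sqrt V}\cdot\frac{b_k|Z_k|^{2p}}{V}\right].$$
Thus $Q(p)\in(0,1)$ is the average share that a gradient holds in its own second-moment estimate. Define
$$\boxed{\kappa(p)=(p-1)-p\,Q(p).}$$
The first term comes from the transformation and the second from Adam. We call $p$ **critical** if $\kappa(p)=0$. Finally, let
$$\omega=\sum_ka_kb_k=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.$$

**Theorem 3.2 (The critical power).**

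*(a) We have $\kappa<0$ on $(0,1]$, and there is a smallest critical power $p^\star>1$.*

*(b) There is an absolute constant $\bar\beta<1$ such that, for $\beta_2\ge\bar\beta$, $p^\star$ is the only critical power. Uniformly in $\beta_1$,*
$$p^\star=1+3\omega\,\big(1+\mathcal O(1-\beta_2)\big).$$

*(c) For $(\beta_1,\beta_2)=(0.9,0.95)$, we have $1.07<p^\star<1.2$.*

Appendix A contains the proofs.

## 4 Comparison with Reported Experiments

We ran no new experiments. The table compares the first-order value $1+3\omega$ with results of Wang et al. (2025), whose appendix sweeps twelve momentum pairs.

| $(\beta_1,\beta_2)$ | $1+3\omega$ | Reported observation |
|---|---|---|
| $(0.95,0.9875)$ | $1.03$ | best pair for $p=1$ |
| $(0.9,0.95)$ | $1.10$ | the tuned power is $1.2$ |
| $(0.9,0.8)$ | $1.21$ | best pair for $p=1.2$ |

Among the twelve pairs, the best one for $p=1.2$ is the one whose first-order value is closest to $1.2$. This agreement is only suggestive. That pair lies just outside $\beta_1<\sqrt{\beta_2}$, and the tuned power in the middle row exceeds $p^\star$. Our results also do not explain the reported gains for Muon, or the preference for $p<1$ at very large batch sizes.

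## 5 Theoretical Results

### 5.1 An Illustrative Case Study

We first freeze the parameter and study one coordinate, in units of its mini-batch standard deviation.

**Example 5.1.** Let $\zeta_1,\dots,\zeta_B$ be i.i.d. with mean $0$, variance $1$, third moment $\gamma$ and $\mathbb E|\zeta_1|^5\le M$. Put $S=B^{-1/2}\sum_j\zeta_j$. Let $\boldsymbol X$ consist of independent copies of $s+S$, where $s\in\mathbb R$ is the signal-to-noise ratio. The mean update is $h=\mathbb E\,U(\boldsymbol X)$.

*Cramér's condition* means that $\sup_{|u|\ge1}|\mathbb Ee^{iu\zeta_1}|\le\lambda<1$. Set
$$\delta_B=B^{-(1+\bar p)/2}\ \text{ in general},\qquad \delta_B=B^{-3/2}\ \text{ under Cramér's condition}.$$

**Proposition 5.2 (Mean update).** *Let $p>0$ and $B\ge B_0$. For $|s|\le1$,*
$$h=A(p)\left(s+\frac{\kappa(p)\gamma}{6\sqrt B}\right)+\mathcal O\left(s^2+\frac{|s|}{\sqrt B}+\delta_B\right).\tag{1}$$
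*For all $s\in\mathbb R$,*
$$s\,h\ge\frac{c\,s^2}{1+|s|}-C\left(\frac{\kappa(p)^2}B+\delta_B^2\right).\tag{2}$$
*All constants, including $B_0$, depend only on $(\beta_1,\beta_2,p,M)$, and on $\lambda$ if Cramér's condition is used.*

In (1), the leading bias is the product of a property of the optimizer, $\kappa(p)$, and a property of the data, $\gamma$. This is why one power serves all problems. The proof is in Appendix B.

### 5.2 Convergence Guarantees

Let $\boldsymbol g(\boldsymbol\theta;\xi)$ be an unbiased single-sample gradient of $\mathcal L:\mathbb R^d\to\mathbb R$. Write $\sigma_i(\boldsymbol\theta)^2$ for the variance of its $i$-th coordinate.

**Assumption 5.3.** For all $\boldsymbol\theta,\boldsymbol\theta'$ and $i$:

- $\mathcal L(\boldsymbol\theta)\ge\mathcal L^\star$.
- $\big(\mathbb E|g_i(\boldsymbol\theta;\xi)-g_i(\boldsymbol\theta';\xi)|^2\big)^{1/2}\le H_i\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty$.
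- $\sigma_i(\boldsymbol\theta)\le\sigma_i$ and $\mathbb E|g_i(\boldsymbol\theta;\xi)-\nabla_i\mathcal L(\boldsymbol\theta)|^5\le M\sigma_i(\boldsymbol\theta)^5$.

The coordinates may be dependent, and their skewness may vary with $i$ and $\boldsymbol\theta$. Define $\Delta=\mathcal L(\boldsymbol\theta_0)-\mathcal L^\star$, $H=\sum_iH_i$, $\sigma=\sum_i\sigma_i$, and
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_1,\qquad \mathrm{Floor}(p,B)=\inf_{\eta>0,\;T\ge1}\mathcal G_T.$$

**Theorem 5.4 (AdamPower, non-convex losses).** *Suppose Assumption 5.3 holds and $p\ge1$. There are $C,B_0$, depending only on $(\beta_1,\beta_2,p,M)$, such that for all $B\ge B_0$, $T\ge\log B$, $\eta>0$ and $\epsilon\ge0$,*
$$\mathcal G_T\le C\left(\mathcal E+\sqrt{\frac{\sigma\mathcal E}{\sqrt B}}+\frac{\sigma|\kappa(p)|}{B}+\frac{\sigma}{B^{1+\bar p/2}}\right),\qquad \mathcal E=\frac{\Delta}{\eta T}+H\eta\log B+d\,\epsilon^{1/p}.$$
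*If all standardized noise coordinates satisfy Cramér's condition with a common $\lambda$, the last term improves to $\sigma/B^2$, with constants that also depend on $\lambda$.*

For a critical $p$, $\epsilon=0$ and $\eta=\sqrt{\Delta/(HT\log B)}$, this gives
$$\mathcal G_T\le C\left[\left(\frac{\sigma^2\Delta H\log B}{BT}\right)^{1/4}+\left(\frac{\Delta H\log B}{T}\right)^{1/2}+\frac{\sigma}{B^{1+\bar p/2}}\right].$$

### 5.3 Lower Bounds

**Example 5.5.** Let $d=1$, $\mathcal L(\theta)=\theta^2/2$, $\theta_0\ne0$ and $g(\theta;\xi)=\theta+\xi-\frac14$, where $\xi\sim\mathrm{Bernoulli}(1/4)$. Up to an additive constant, this is least squares with four data points.

**Theorem 5.6 (Lower bounds).** *Let $0\le\epsilon\le B^{-2\hat p}$. The following hold for all sufficiently large $B$, with $c>0$ independent of $B$.*

*(a) Suppose Assumption 5.3 holds, $\nabla\mathcal L(\boldsymbol\theta^\star)=0$, $\boldsymbol\theta_0\neq\boldsymbol\theta^\star$, and $\|\nabla\mathcal L(\boldsymbol\theta)\|_1\ge m\|\boldsymbol\theta-\boldsymbol\theta^\star\|_\infty$ for some $m>0$ and all $\boldsymbol\theta$. If $\mathbb E[g_i(\boldsymbol\theta^\star;\xi)^3]\ne0$ for some $i$, then $\mathrm{Floor}(p,B)\ge c/B$ for each non-critical $p\ge1$.*

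*(b) In Example 5.5 with odd $B$, $\mathrm{Floor}(p,B)\ge c/B$ also for each $p\in(0,1)$.*

*(c) In Example 5.5 with odd $B$, $\mathrm{Floor}(p,B)\ge cB^{-1-p/2}$ for each critical $p<2$.*

Consequently, with $\epsilon=0$, **every** problem in (a) satisfies
$$\mathrm{Floor}(1,B)=\Theta(B^{-1}),\qquad \mathrm{Floor}(p^\star,B)=\mathcal O\big(B^{-1-\min(p^\star,2)/2}\big).$$
Under Cramér's condition the second bound is $\mathcal O(B^{-2})$. The batch size sufficient for a given accuracy is then of the order of the square root of the batch size that Adam needs. Both theorems are proved in Appendix C.

## 6 Conclusion

Among the odd increasing elementwise transformations that preserve the scale invariance of Adam, exactly the critical powers remove its $B^{-1}$ error floor for general noise. They exceed $1$ and are determined by the momentum parameters alone.

Our comparison fixes $(\beta_1,\beta_2)$, keeps $\epsilon$ negligible, and uses a constant learning rate without weight decay. We have not computed $B_0$. Uniqueness of the critical power for all $\beta_2$, sharpness of the rate $B^{-2}$ under Cramér's condition, and an analogue for Muon remain open.

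## References

- Baiesi, M. (2019). Power gradient descent. arXiv:1906.04787.
- Défossez, A., Bottou, L., Bach, F., Usunier, N. (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- Dereich, S., Jentzen, A. (2024). Convergence rates for the Adam optimizer. arXiv:2407.21078.
- Dereich, S., Do, T., Jentzen, A., von Wurstemberger, P. (2025). Adam symmetry theorem. arXiv:2511.06675.
- Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77.
- Götze, F., Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrsch. Verw. Gebiete* 42.
- Hall, P. (1992). On the removal of skewness by transformation. *JRSS B* 54.
- Johnson, N. J. (1978). Modified t tests and confidence intervals for asymmetrical populations. *JASA* 73.
- Kim, J. (2026). Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
- Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
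- Nayak, N., et al. (2026). Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.
- Reddi, S., Kale, S., Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Taniguchi, S., et al. (2024). ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*.
- Wang, J., Wang, M., Zhang, J., Wang, W., Pei, P., Cai, X., E, W., Wu, L. (2025). GradPower: Powering gradients for faster language model pre-training. arXiv:2505.24275.
- Wilson, E., Hilferty, M. (1931). The distribution of chi-square. *PNAS* 17.
- Yuan, Y., Li, M., Liu, J., Tomlin, C. (2019). On the Powerball method. arXiv:1603.07421.
- Zaheer, M., Reddi, S., Sachan, D., Kale, S., Kumar, S. (2018). Adaptive methods for nonconvex optimization. *NeurIPS*.
- Zhou, Z., et al. (2019). AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*.

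---

# Appendix

We write $V_{-k}$ for $V$ with its $k$-th term deleted, and set
$$\alpha_k=\frac{a_k}{\sqrt{b_k}},\qquad \tau_k=\left(\frac{V_{-k}}{b_k}\right)^{1/(2p)},\qquad f(x)=\frac{\varphi_p(x)}{\sqrt{1+|x|^{2p}}}.$$
Then $\sum_k\alpha_k<\infty$, the function $f$ is odd and increasing with $|f|\le1$, and
$$U(\boldsymbol x)=\sum_k\alpha_kf(x_k/\tau_k).\tag{3}$$

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

Sufficiency follows from homogeneity. For necessity, take the gradients $g_1=y$ and $g_2=-yx$ with $x,y>0$. The second update is a fixed multiple of $(\beta_1-R)/\sqrt{\beta_2+R^2}$, where $R=\varphi(yx)/\varphi(y)$. This expression is strictly decreasing in $R>0$. Invariance therefore forces $\varphi(yx)/\varphi(y)=\varphi(x)/\varphi(1)$. The increasing solutions of this Cauchy equation are the multiples of positive powers. ∎

### A.2 Key Lemmas

In this section $V$ and $\tau_k$ are evaluated at $\boldsymbol Z$. Define
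$$F(p)=\sum_k\alpha_kF_k,\qquad F_k=\mathbb E[f(Z_k/\tau_k)\,\mathrm{He}_3(Z_k)].$$

**Lemma A.1.** *We have $F=A\kappa$, and $\kappa$ is continuous.*

*Proof.* Condition on $V_{-k}=v$, and let
$$w(z)=\frac{|z|^{p+1}}{\sqrt{b_k|z|^{2p}+v}},\qquad q(z)=\frac{b_k|z|^{2p}}{b_k|z|^{2p}+v}.$$
Then $zw'=(p+1-pq)w$. Gaussian integration by parts gives $\mathbb E[Z^2w(Z)]=\mathbb E[w(Z)+Zw'(Z)]$. Hence
$$\mathbb E[(Z^2-3)w(Z)]=\mathbb E[(p-1-pq(Z))w(Z)].$$
Averaging over $v$ and summing with weights $a_k$ gives $F=A\kappa$. Both $F$ and $A=\sum_k\alpha_k\mathbb E[Z_kf(Z_k/\tau_k)]>0$ are continuous by dominated convergence. ∎

**Lemma A.2 (Large powers).** *Let $p\ge2$ and $n:=p/\log(1/\beta_2)\ge1$. With absolute constants,*
$$F_k\ge c\,\beta_2^{k/2}e^{-C\sqrt n}-Ce^{-c(k+n)}.$$

*Proof.* For $0<x\le1/2$, we have $xf'(x)/f(x)=p/(1+x^{2p})>1.8$. So for $\tau\ge\bar\tau$, the ratio $f(z/\tau)/\min(z,\bar\tau/2)^{1.8}$ is nondecreasing in $z>0$.

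It follows that the Gaussian mean of $Z^2$ with weight $Zf(Z/\tau)$ is at least its mean with weight $|Z|\min(|Z|,\bar\tau/2)^{1.8}$. The latter tends to $3.8$ as $\bar\tau\to\infty$. Fix $\bar\tau$ so that it exceeds $3.5$. Conditioning on $\tau_k$ gives
$$F_k\ge\tfrac12\mathbb E[Zf(Z/\tau_k)]-C\,\mathbb P(\tau_k<\bar\tau).$$

Now $\tau_k$ is the $\ell_{2p}$ norm of $(e^{-(j-k)/(2n)}Z_j)_{j\ne k}$. Using only the indices $j\le k+n$,
$$\mathbb P(\tau_k<\bar\tau)\le\mathbb P(|Z|<\sqrt e\,\bar\tau)^{k+\lfloor n\rfloor}.$$

The $\ell_{2p}$ norm is at most the $\ell_4$ norm, and $\mathbb E\sum_je^{-2j/n}Z_j^4\le Cn$. So with probability at least $1/2$, we have $\tau_k\le e^{k/(2n)}x$, where $x=Cn^{1/4}\ge1$. Therefore
$$\mathbb E[Zf(Z/\tau_k)]\ge\tfrac12\,\mathbb P(|Z|\ge x)\,f(e^{-k/(2n)})\ge c\,e^{-C\sqrt n}\beta_2^{k/2}.\qquad∎$$

Let $\mathsf m_r=\mathbb E|Z|^r$, and define
$$R_1=\frac{\mathsf m_{3p+1}}{\mathsf m_{p+1}\mathsf m_{2p}},\quad R_2=\frac{\mathsf m_{5p+1}}{\mathsf m_{3p+1}\mathsf m_{2p}},\quad \nu=\frac{\mathsf m_{4p}}{\mathsf m_{2p}^2}-1,\quad \varpi=\nu\,\frac{1-\beta_2}{1+\beta_2}.$$
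All four are nondecreasing in $p$, because $\log\mathsf m_r$ is convex in $r$.

**Lemma A.3 (Two-sided estimate).** *If $p\ge1$ and $\varpi<1/2$, then*
$$\frac{\omega R_1\sqrt{1-\varpi}}{(1+b_0(R_2-1))^{3/2}}\le Q(p)\le\frac{\omega R_1\sqrt{1+\omega(R_1-1)}}{(1-\varpi)\sqrt{1-2\varpi}}.$$

*Proof.* The variable $W=|Z|^{2p}/\mathsf m_{2p}$ has mean $1$ and variance $\nu$. We first show that
$$\mathbb Ee^{-uW}\le(1+\nu u)^{-1/\nu}\qquad(u>0).$$
The right side is the Laplace transform of the gamma law with the same mean and variance. For $p=1$ the two laws coincide.

For $p>1$, the log-ratio of the density of $W$ to the gamma density has the form $c_0+c_1y-c_2e^{y/p}+e^y/\nu$, where $y=\log w$ and $c_2>0$. Its second derivative has one zero, so it has at most three zeros. It is positive for large $y$. The difference of the densities is orthogonal to $1,w,w^2$, so it changes sign at least three times. It therefore has the sign of $\prod_{j=1}^3(w-w_j)$ for some $w_1<w_2<w_3$. The function $e^{-uw}$ minus its quadratic interpolant at these points has the opposite sign, since its third derivative is negative. Integrating the product proves the claim.

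Let $\bar V=V/\mathsf m_{2p}$. Apply Jensen's inequality to the convex function $\log(1+x)/x$ with weights $b_j$. Since $\sum_jb_j^2=(1-\beta_2)/(1+\beta_2)$, we get
$$\mathbb Ee^{-u\bar V}\le\prod_j(1+\nu ub_j)^{-1/\nu}\le(1+\varpi u)^{-1/\varpi}.\tag{4}$$
Negative powers are mixtures of exponentials. So the negative moments of $\bar V$ are at most those of the gamma law with mean $1$ and variance $\varpi$. Its first two negative moments and Cauchy–Schwarz give
$$\mathbb E\bar V^{-1/2}\le(1-\varpi)^{-1/2},\qquad \mathbb E\bar V^{-3/2}\le(1-\varpi)^{-1}(1-2\varpi)^{-1/2}.$$

Let $\mathbb E_{k,r}$ denote expectation after tilting by $|Z_k|^r/\mathsf m_r$. Then
$$Q=R_1\,\frac{\sum_ka_kb_k\,\mathbb E_{k,3p+1}\bar V^{-3/2}}{\sum_ka_k\,\mathbb E_{k,p+1}\bar V^{-1/2}}.$$
Tilting increases $\bar V$ stochastically, so the two upper bounds above persist. Jensen's inequality gives the lower bounds
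$$\mathbb E_{k,3p+1}\bar V^{-3/2}\ge(1+b_0(R_2-1))^{-3/2},\qquad \sum_ka_k\mathbb E_{k,p+1}\bar V^{-1/2}\ge(1+\omega(R_1-1))^{-1/2}.$$
Substituting these four bounds proves the lemma. ∎

### A.3 Proof of Theorem 3.2

**(a)** Since $Q>0$, we have $\kappa<0$ on $(0,1]$. Lemma A.2 gives $F\ge c\alpha_0e^{-C\sqrt n}-Ce^{-cn}\sum_k\alpha_k$, which is positive for large $p$. Lemma A.1 completes the proof.

**(b)** For $\beta_2$ close enough to $1$, the bound in Lemma A.2 is positive for all $k$ and all $p\ge2$. So every critical power lies in $(1,2)$.

For $p\in[1,2]$ and $\beta_2$ close to $1$, (4) bounds $\mathbb EV^{-10}$ by an absolute constant. By Minkowski's inequality, $\partial_pV=2\sum_jb_j|Z_j|^{2p}\log|Z_j|$ has uniformly bounded moments. Differentiating under the expectation and using Hölder's inequality gives
$$|A'|\le C,\qquad AQ+|(AQ)'|\le C\omega.$$
Also $A\ge c$, by the last display of the previous proof. Thus $\kappa'=1-Q-pQ'=1+\mathcal O(\omega)$. This is positive because $\omega\le1-\beta_2$, which proves uniqueness.

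By Lemma A.3, $p^\star-1=p^\star\omega R_1(p^\star)(1+\mathcal O(1-\beta_2))$. Hence $p^\star-1=\mathcal O(\omega)$, and the expansion follows from $R_1(1)=3$.

**(c)** Here $\omega=1/29$, $b_0=0.05$ and $\varpi=\nu/39$. At $p=1.2$,
$$R_1=\frac{\sqrt\pi\,\Gamma(2.8)}{\Gamma(1.6)\Gamma(1.7)}<3.67,\quad R_2=\frac{6\sqrt\pi}{\Gamma(2.8)\Gamma(1.7)}<7,\quad \nu=\frac{\sqrt\pi\,\Gamma(2.9)}{\Gamma(1.7)^2}-1<2.93.$$
Lemma A.3 gives $Q(1.2)<0.156<1/6$, so $\kappa(1.2)>0$. For $1\le p\le1.07$, monotonicity of $R_1,R_2,\nu$ gives
$$Q(p)\ge\frac3{29}\cdot\frac{\sqrt{1-2.93/39}}{1.3^{3/2}}>0.067>1-\frac1p,$$
so $\kappa(p)<0$. ∎

## B Proofs in Section 5.1

### B.1 Key Lemmas

For an absolutely continuous $w$ with $w'\in L^1$, define
$$\widehat{w'}(t)=\int e^{-itx}w'(x)\,dx,\qquad \|w\|_*=\sup_t\big(|t|^{r}+|t|^{\bar p}\big)|\widehat{w'}(t)|,\qquad r=\bar p/4.$$
Rescaling gives $\|w(\cdot/a)\|_*\le(a^{-r}+a^{-\bar p})\|w\|_*$.

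Let $\|w\|_*<\infty$, and let $\varrho$ be a finite signed measure with total mass zero and finite first absolute moment. Fourier inversion for $w(x)-w(0)$ and Fubini's theorem give
$$\int w\,d\varrho=\frac1{2\pi}\int\frac{\widehat{w'}(t)}{it}\left(\int e^{itx}\,d\varrho(x)\right)dt.\tag{5}$$

**Lemma B.1.** *The functions $f$ and $f_0(x)=(1+|x|^{2p})^{-1/2}$ have finite $\|\cdot\|_*$. For $1<p<2$,*
$$|t|^p\widehat{f'}(t)\to c_p:=2\Gamma(p+1)\cos(\pi p/2)\neq0\qquad(|t|\to\infty).$$

*Proof.* Suppose $v$ is smooth away from $0$, and $v$ and all its derivatives are integrable on $|x|\ge1$. Suppose also that, for some $a>0$, $|v^{(j)}(x)|\le C_j|x|^{a-1-j}$ on $0<|x|\le1$ for all $j\ge0$. Split $v$ with a smooth cutoff at scale $1/|t|$. Bound the inner part in $L^1$, and integrate the outer part by parts more than $a$ times. This gives $|\hat v(t)|\le C(1+|t|)^{-a}$.

Apply this to $f'=p|x|^{p-1}(1+|x|^{2p})^{-3/2}$ with $a=p$, and to $f_0'$ with $a=2p$. For the limit, apply it to $f'-p|x|^{p-1}e^{-|x|}$ with $a=p+1$. The subtracted function has transform $2\Gamma(p+1)\,\mathrm{Re}\,(1+it)^{-p}$. ∎

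**Lemma B.2 (Edgeworth expansion).** *Let $P=(\mathbb E\zeta_1^4-3)\mathrm{He}_4/24+\gamma^2\mathrm{He}_6/72$. For all $s$,*
$$\left|\mathbb Ew(s+S)-\mathbb E\left[w(s+Z)\left(1+\frac{\gamma\,\mathrm{He}_3(Z)}{6\sqrt B}+\frac{P(Z)}B\right)\right]\right|\le C\|w\|_*\,\delta_B.\tag{6}$$
*If $w$ is even, then*
$$|\mathbb Ew(s+S)-\mathbb Ew(Z)|\le C\|w\|_*\,(|s|+B^{-1}+\delta_B).\tag{7}$$

*Proof.* Let $\chi$ be the characteristic function of $\zeta_1$, and put $\chi_B(t)=\chi(t/\sqrt B)^B$. Let $e_B$ be the corresponding transform of the measure $(1+\gamma\mathrm{He}_3/(6\sqrt B)+P/B)\,d\Phi$. We use (5), in which the shift by $s$ contributes a factor of modulus one.

*Low frequencies.* Choose $u_0=u_0(M)>0$ small. For $|t|\le u_0\sqrt B$, Taylor expansion of $\log\chi$ gives $\chi_B(t)=e^{-t^2/2+z}$ with
$$z=\frac{\gamma(it)^3}{6\sqrt B}+\frac{(\mathbb E\zeta_1^4-3)t^4}{24B}+\mathcal O\left(\frac{|t|^5}{B^{3/2}}\right),\qquad|z|\le\frac{t^2}4.$$
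Expanding $e^z$ to second order yields $|\chi_B-e_B|\le CB^{-3/2}(|t|^5+|t|^9)e^{-t^2/4}$. This range contributes at most $C\|w\|_*B^{-3/2}$.

*High frequencies.* The contribution of $e_B$ is exponentially small. That of $\chi_B$ is at most
$$\|w\|_*\,B^{-\bar p/2}\int_{|u|>u_0}|u|^{-1-\bar p}|\chi(u)|^B\,du.\tag{8}$$
The kernel $k(u)=(1-|u|/u_0)_+$ has a nonnegative Fourier transform, and $|\chi|^{2n}$ is a characteristic function for $n=\lfloor B/2\rfloor$. So for every $v\in\mathbb R$,
$$\int|\chi(u)|^{2n}k(u-v)\,du\le\int|\chi(u)|^{2n}k(u)\,du\le\int e^{-nu^2/2}du\le\frac C{\sqrt B}.$$
Summing over intervals of length $u_0$ bounds (8) by $C\|w\|_*B^{-(1+\bar p)/2}$.

Under Cramér's condition, the inequality $1-|\chi(2u)|^2\le4(1-|\chi(u)|^2)$ gives $\sup_{|u|\ge u_0}|\chi(u)|\le1-c$. Then (8) is exponentially small. This proves (6).

For (7), compare the shifted measure in (6) with $(1+\gamma\mathrm{He}_3/(6\sqrt B))\,d\Phi$. Their transforms differ by at most $C(|s|+B^{-1})|t|e^{-t^2/4}$. Apply (5) with $|\widehat{w'}(t)|\le\|w\|_*|t|^{-r}$, noting $r<1$. The $\mathrm{He}_3$ term integrates to zero against an even function. ∎

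**Lemma B.3 (The denominator).** *For each $q\in(0,1)$ there is $c_q>0$ such that, for all large $B$ and all $s$,*
$$\mathbb P\big(|s+S|\le c_q(1+|s|)\big)\le q.$$
*Let $V'$ be $V(\boldsymbol X)$ with at most two terms deleted. For $B\ge B_0$,*
$$\mathbb E[1/V']\le C(1+|s|)^{-2p},\qquad\mathbb P\big(V'\le C(1+|s|)^{2p}\big)\ge\tfrac12.$$
*If any entries of $\boldsymbol X$ are replaced by independent standard Gaussians, we still have $\mathbb E[1/V']\le C$.*

*Proof.* For $a\le1/2$, the Gaussian density gives $\mathbb P(|s+Z|\le a(1+|s|))\le Ca$ uniformly in $s$. By the Berry–Esseen theorem, replacing $Z$ by $S$ changes this probability by at most $C/\sqrt B$.

Take $q<\beta_2$, and let $J$ be the first undeleted index with $|X_J|>c_q(1+|s|)$. Then $\mathbb P(J\ge j)\le q^{j-2}$ and $V'\ge c\beta_2^J(1+|s|)^{2p}$. Summing over $J$ bounds $\mathbb E[1/V']$. For mixed sequences, use the threshold $c_q$ instead. The remaining claim follows from Markov's inequality and $\mathbb EV^{1/\hat p}\le C(1+|s|)^{2p/\hat p}$. ∎

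### B.2 Proof of Proposition 5.2

**Step 1: reduction to one variable.** Define the deterministic function
$$\psi(x)=\sum_k\alpha_k\,\mathbb Ef\big(x/\tau_k(\boldsymbol X)\big)=\varphi_p(x)\sum_ka_k\,\mathbb E\big(b_k|x|^{2p}+V_{-k}(\boldsymbol X)\big)^{-1/2}.$$
It is odd, increasing and bounded by $\sum_k\alpha_k$. By (3) and independence, $h=\mathbb E\psi(s+S)$. Lemmas B.1 and B.3 give $\|\psi\|_*\le C$ and $\psi(1+|s|)\ge c$.

Define $\psi_0$ in the same way from $\boldsymbol Z$. Then $\mathbb E[Z\psi_0(Z)]=A$ and $\mathbb E[\mathrm{He}_3(Z)\psi_0(Z)]=F$.

**Step 2: the denominator is nearly Gaussian.** We claim that
$$|\psi(x)-\psi_0(x)|\le C|x|^p(|s|+B^{-1}+\delta_B).\tag{9}$$
Fix $k$ and $x\ne0$, and replace $X_j$ by $Z_j$ one index at a time. Conditionally on the other entries, the integrand as a function of entry $j\neq k$ is
$$y\mapsto v^{-1/2}f_0\big((b_j/v)^{1/(2p)}y\big).$$
Here $v$ is at least the value of $V$ on the mixed sequence with terms $j,k$ deleted. This function is even, and its $\|\cdot\|_*$ norm is at most $Cb_j^{r/(2p)}(1+1/v)$.

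By (7) and Lemma B.3, the $j$-th replacement costs at most $Cb_j^{r/(2p)}(|s|+B^{-1}+\delta_B)$, which is summable in $j$. The telescoping sum converges to the full difference by bounded convergence. This proves (9).

**Step 3: expansion.** Since $\psi$ is bounded, the maps $a\mapsto\mathbb E[\psi(a+Z)\mathrm{He}_m(Z)]$ are bounded and have bounded derivatives of every order. Also $\mathbb E[\psi(Z)P(Z)]=0$ by parity. Combining (6) and (9) gives, for all $s$,
$$h=\mathbb E\psi(s+Z)+\frac{\gamma F}{6\sqrt B}+\mathcal O\left(\frac{\min(|s|,1)}{\sqrt B}+\delta_B\right).\tag{10}$$
For $|s|\le1$, we have $\mathbb E\psi(s+Z)=s\,\mathbb E[Z\psi(Z)]+\mathcal O(s^2)$. Now (9) and $F=A\kappa$ give (1).

**Step 4: the restoring force.** For $s\ge0$,
$$\mathbb E\psi(s+Z)=\int_0^\infty\psi(x)\big(\Phi'(x-s)-\Phi'(x+s)\big)dx\ge\psi(1+s)\big(\Phi(1+2s)-\Phi(1)\big)\ge c\min(s,1).$$
The case $s<0$ is symmetric. For large $B$, (10) therefore implies
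$$s\,h\ge c|s|\min(|s|,1)-C|s|\big(|\kappa|/\sqrt B+\delta_B\big).$$
For $|s|\le1$, Young's inequality gives (2). For $|s|>1$, the first term absorbs the second when $B$ is large. ∎

## C Proofs in Sections 5.2 and 5.3

### C.1 Key Lemma

Let $\Xi_t$ be the $t$-th mini-batch, $\boldsymbol g(\boldsymbol\theta;\Xi_t)$ its average gradient, and $\mathcal F_t$ the history through step $t$. Put $\rho=\beta_2^{1/(2\hat p)}$. For a time $t$ and a coordinate $i$, the *true history* is
$$x_k=g_i(\boldsymbol\theta_{t-k-1};\Xi_{t-k})\ \text{ for }k<t,\qquad x_k=0\ \text{ for }k\ge t.$$

**Lemma C.1 (Stability).** *We have $|u_{t,i}|\le C$. For every $\boldsymbol y$ with $0<V(\boldsymbol y)<\infty$, and with nonzero entries if $p<1$,*
$$|u_{t,i}-U(\boldsymbol y)|\le C\rho^t+C\min\left\{1,\frac{\sum_k\rho^k|x_k-y_k||y_k|^{p-\hat p}+\epsilon^{1/\hat p}}{V(\boldsymbol y)^{1/(2\hat p)}}\right\}.$$
*For $p\ge1$, the factor $|y_k|^{p-\hat p}$ equals $1$.*

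*Proof.* Let $z=(\sqrt{b_k}\varphi_p(x_k))_k$ and $z'=(\sqrt{b_k}\varphi_p(y_k))_k$, viewed in $\ell_2$. Then
$$u_{t,i}=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}\cdot\frac{\langle\alpha,z\rangle}{\|z\|+\epsilon\sqrt{1-\beta_2^t}}.$$
The first factor is $1+\mathcal O(\rho^t)$. The second is bounded by $\|\alpha\|$, and it differs from $U(\boldsymbol y)$ by at most $\|\alpha\|\min\{2,(2\|z-z'\|+\epsilon)/\|z'\|\}$.

For $p<1$, use $|\varphi_p(x)-\varphi_p(y)|\le2|x-y||y|^{p-1}$.

For $p\ge1$, the function $N=V^{1/(2p)}$ is a norm with $N(\boldsymbol x-\boldsymbol y)\le\sum_k\rho^k|x_k-y_k|$. We may assume that $N(\boldsymbol x-\boldsymbol y)$ and $\epsilon^{1/p}$ are at most $N(\boldsymbol y)$, since otherwise the bound is trivial. The mean value theorem and Hölder's inequality give the usual estimate for the Mazur map,
$$\|z-z'\|\le p\,N(\boldsymbol x-\boldsymbol y)\,(2N(\boldsymbol y))^{p-1}.$$
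Divide by $\|z'\|=N(\boldsymbol y)^p$, and use $\epsilon/N(\boldsymbol y)^p\le\epsilon^{1/p}/N(\boldsymbol y)$. ∎

### C.2 Proof of Theorem 5.4

Let $K=\lceil3\log B/\log(1/\rho)\rceil$, so that $\rho^K\le B^{-3}\le\delta_B^2$. Put $D=\delta_B^2+\kappa(p)^2/B$. By Assumption 5.3, $\nabla_i\mathcal L$ is $H_i$-Lipschitz in $\ell_\infty$. Hence $\|\nabla\mathcal L(\boldsymbol\theta_0)\|_1\le\sqrt{2H\Delta}$.

**Step 1: freezing the parameter.** Fix $t\ge K$ and $i$. Write $\boldsymbol\vartheta=\boldsymbol\theta_{t-K}$ and $\mu_i=\nabla_i\mathcal L(\boldsymbol\vartheta)$. For $k<K$, let $y_k=g_i(\boldsymbol\vartheta;\Xi_{t-k})$. For $k\ge K$, let $y_k$ be the same gradient coordinate on a fresh independent mini-batch.

Given $\mathcal F_{t-K}$, the $y_k$ are i.i.d. Since $U$ is scale invariant, (2) and Lemma B.3 apply with $s=\sqrt B\mu_i/\sigma_i(\boldsymbol\vartheta)$. They give
$$\mathbb E[\mu_iU(\boldsymbol y)\mid\mathcal F_{t-K}]\ge\frac{c\,\mu_i^2}{|\mu_i|+\sigma_i/\sqrt B}-\frac{C\sigma_iD}{\sqrt B},\qquad \mathbb E[\mu_i^2V(\boldsymbol y)^{-1/p}]\le C.\tag{11}$$
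If $\sigma_i(\boldsymbol\vartheta)=0$, then $y_k=\mu_i$ and both bounds hold directly. Terms with $\mu_i=0$ are read as zero.

**Step 2: the cost of freezing.** Each step moves the parameter by at most $C\eta$ in $\ell_\infty$. Therefore
$$\big(\mathbb E|x_k-y_k|^2\big)^{1/2}\le\begin{cases}CH_i\eta K,&k<K,\\ CH_i\eta(k+1)+2\sigma_i/\sqrt B,&K\le k<t,\\ |\nabla_i\mathcal L(\boldsymbol\theta_0)|+CH_i\eta t+\sigma_i/\sqrt B,&k\ge t.\end{cases}$$
The first case uses that $\Xi_{t-k}$ is independent of $(\boldsymbol\vartheta,\boldsymbol\theta_{t-k-1})$. Lemma C.1, Cauchy–Schwarz and the second bound in (11) yield
$$\mathbb E\big[|\mu_i|\,|u_{t,i}-U(\boldsymbol y)|\big]\le C\left(H_i\eta K+\epsilon^{1/p}+\frac{\sigma_iD}{\sqrt B}+\rho^t|\nabla_i\mathcal L(\boldsymbol\theta_0)|\right).\tag{12}$$

**Step 3: descent.** Smoothness and the bound on the steps give
$$\mathcal L(\boldsymbol\theta_t)\le\mathcal L(\boldsymbol\theta_{t-1})-\eta\langle\nabla\mathcal L(\boldsymbol\theta_{t-K}),\boldsymbol u_t\rangle+CH\eta^2K,$$
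and also $\mathcal L(\boldsymbol\theta_{K-1})-\mathcal L^\star\le C(\Delta+H\eta^2K^2)$.

Sum over $t=K,\dots,K+T-1$ and insert (11) and (12). Since $K\le CT$ and $\sqrt{H\Delta}/T\le\Delta/(\eta T)+H\eta$, we obtain
$$\frac1T\sum_{t<T}\sum_i\mathbb E\frac{|\nabla_i\mathcal L(\boldsymbol\theta_t)|^2}{|\nabla_i\mathcal L(\boldsymbol\theta_t)|+\sigma_i/\sqrt B}\le C\left(\mathcal E+\frac{\sigma D}{\sqrt B}\right).$$
By Cauchy–Schwarz, the left side is at least $\mathcal G_T^2/(\mathcal G_T+\sigma/\sqrt B)$. Solving this quadratic inequality gives
$$\mathcal G_T\le C\left(\mathcal E+\sqrt{\sigma\mathcal E/\sqrt B}+\sigma\sqrt{D/B}\right).$$
The two values of $\delta_B$ give the two claims. ∎

### C.3 Proof of Theorem 5.6

Constants may now depend on the problem and on $\boldsymbol\theta_0$, but not on $B,\eta,T$. Fix the skewed coordinate $i$. Let $h_B$ be the mean update of Example 5.1 for the noise $g_i(\boldsymbol\theta^\star;\xi)$, with $s=0$.

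**Step 1: the size of $h_B$.** If $p$ is not critical, (1) gives $|h_B|\ge cB^{-1/2}$ for large $B$.

Now let $p\in(1,2)$ be critical, and consider Example 5.5. Here $S=4(N-B/4)/\sqrt{3B}$ with $N$ binomial. With $\ell=\pi\sqrt{3B}/2$, we have
$$\chi_B(t+n\ell)=e^{-i\pi nB/2}\chi_B(t)\quad(n\in\mathbb Z),\qquad|\chi_B(t)|\le e^{-ct^2}\quad(|t|\le\ell/2).$$

Repeat the proof of (6) with $w=\psi$. Since $F=0$, (9) shows that the Gaussian expectation in (6) is $\mathcal O(B^{-3/2})$. The same bound holds for the contribution of $|t|\le\ell/2$ to (5), and for that of $e_B$ outside this range. Thus
$$h_B=\frac1{2\pi}\sum_{n\ne0}e^{-i\pi nB/2}\int_{-\ell/2}^{\ell/2}\frac{\widehat{\psi'}(t+n\ell)}{i(t+n\ell)}\chi_B(t)\,dt+\mathcal O(B^{-3/2}).$$

By the definition of $\psi$,
$$|t|^p\widehat{\psi'}(t)=\sum_ka_k\,\mathbb E\left[V_{-k}^{-1/2}|\tau_kt|^p\widehat{f'}(\tau_kt)\right].$$
We have $\mathbb EV_{-k}^{-1}\le C$ and $\tau_k^{2p}\ge V_{-k}$. So by Lemma B.1 and Cauchy–Schwarz, this equals $c_p\Upsilon_B+o(1)$ as $|t|\to\infty$, uniformly in large $B$. Here $\Upsilon_B=\sum_ka_k\mathbb EV_{-k}^{-1/2}\in[c,C]$ by Lemma B.3.

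Since $\chi_B(t)\to e^{-t^2/2}$, dominated convergence gives
$$\ell^{1+p}h_B=-\sqrt{\frac2\pi}\;c_p\Upsilon_B\sum_{n\ge1}\frac{\sin(\pi nB/2)}{n^{1+p}}+o(1).$$
For odd $B$, the series equals $\pm(1-3^{-1-p}+5^{-1-p}-\cdots)\ne0$. Hence $|h_B|\ge cB^{-(1+p)/2}$.

In all three parts of the theorem, $B^{3/2}|h_B|\to\infty$. Let
$$e_t=\mathbb E\|\boldsymbol\theta_t-\boldsymbol\theta^\star\|_\infty,\qquad\bar e=\frac1T\sum_{t<T}e_t.$$
Since $\mathcal G_T\ge m\bar e$, it suffices to derive a contradiction from
$$\bar e\le\delta|h_B|/\sqrt B,\tag{13}$$
for a small constant $\delta>0$ and large $B$. Note that $1/T\le\bar e/e_0$, so $T$ is large under (13).

**Step 2: the learning rate is small.** Extend the i.i.d. mini-batches to $t\le0$, and set $\boldsymbol\theta_t=\boldsymbol\theta_0$ for $t<0$. For a given $t\ge1$, define
$$y_k=g_i(\boldsymbol\theta^\star;\Xi_{t-k}),\qquad W_k=|\sqrt By_k|^{p-\hat p},\qquad\Lambda=V(\sqrt B\boldsymbol y)^{-1/(2\hat p)}.$$
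Then $\mathbb EU(\boldsymbol y)=h_B$ and $\mathbb E\Lambda^2\le C$. Lemma C.1 and the bound on $\epsilon$ give
$$|u_{t,i}-U(\boldsymbol y)|\le C\rho^t+C\min(1,\Lambda R),\qquad R=\sqrt B\sum_k\rho^k|x_k-y_k|W_k+B^{-3/2}.\tag{14}$$

For $p\ge1$, $W_k=1$. For $p<1$ we are in Example 5.5, where $x_k-y_k=\theta_{t-k-1}$ for $k<t$. For odd $B$, the variable $By_k$ lies in $\mathbb Z\pm\frac14$ and has atoms of mass at most $C/\sqrt B$. Summing over this lattice gives $\mathbb EW_k^a\le C$ for any fixed $a\in(1,1/(1-p))$. In both cases,
$$\mathbb ER\le C\Big(\sqrt B\sum_{k<t}\rho^ke_{t-k-1}+\rho^t+B^{-3/2}\Big).$$
Since $\mathbb E\min(1,\Lambda R)\le(\mathbb E\Lambda\cdot\mathbb ER)^{1/2}$, the average of $\mathbb E|u_{t,i}-U(\boldsymbol y)|$ over $1\le t<T$ is at most $C(\sqrt B\bar e+B^{-3/2})^{1/2}$.

On the other hand, $\mathbb E|U(\boldsymbol y)|\ge c$. Indeed, by Lemma B.3 and the central limit theorem, with probability bounded below we have $V_{-0}(\sqrt B\boldsymbol y)\le C$ while $\sqrt By_0$ exceeds a large constant. On that event $U(\boldsymbol y)\ge a_0/4$.

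So under (13), the average of $\mathbb E|u_{t,i}|$ is at least $c$. Since $\eta\,\mathbb E|u_{t,i}|\le e_t+e_{t-1}$, we conclude that
$$\eta\le C\bar e.\tag{15}$$

**Step 3: a sharper coupling.** Let $J$ be the first index with $\sqrt B|y_J|>c_q\sigma_i(\boldsymbol\theta^\star)$. By Lemma B.3,
$$\mathbb P(J\ge j)\le q^j,\qquad\Lambda\le C\sum_{j\ge0}\rho^{-j}\mathbf 1_{\{J\ge j\}}.$$
For $k<t$, put $n=\max(j,k+1)$. The pair $(\mathbf 1_{\{J\ge j\}},W_k)$ is independent of $\mathcal F_{t-n}$. The iterates $\boldsymbol\theta_{t-n}$, $\boldsymbol\theta_{t-k-1}$ and $\boldsymbol\theta_{t-1}$ lie within $C\eta n$ of each other.

Condition on $\mathcal F_{t-n}$. Use Cauchy–Schwarz and Assumption 5.3 if $p\ge1$, or Hölder's inequality with exponent $a$ if $p<1$. This gives
$$\mathbb E\big[\mathbf 1_{\{J\ge j\}}|x_k-y_k|W_k\big]\le Cq^{bj}(e_{t-1}+\eta n),$$
with $b=1/2$ or $b=1-1/a$, respectively. Choose $q$ with $q^b<\rho$, and sum over $j$ and $k<t$. The terms $k\ge t$ contribute at most $C\rho^t$ to $\mathbb E[\Lambda R]$, by Cauchy–Schwarz. Then (14) gives
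$$|\mathbb Eu_{t,i}-h_B|\le C\big(\sqrt B(e_{t-1}+\eta)+\rho^t+B^{-3/2}\big).\tag{16}$$

**Step 4: contradiction.** Choose $t_1\in[0,T/4)$ and $t_2\in[3T/4,T)$ with $e_{t_1},e_{t_2}\le5\bar e$. By (13), (15), (16) and $1/T\le\bar e/e_0$, for small $\delta$ and large $B$,
$$10\bar e\ge\eta\left|\sum_{t_1<t\le t_2}\mathbb Eu_{t,i}\right|\ge\eta T\left(\frac{|h_B|}2-C\sqrt B\,\bar e-CB^{-3/2}\right)\ge\frac{\eta T|h_B|}4.$$
So $\eta T\le40\delta/\sqrt B$. Since the steps are bounded, $e_0\le e_{t_1}+C\eta T\le C/\sqrt B$. For large $B$ this contradicts $\boldsymbol\theta_0\ne\boldsymbol\theta^\star$.

Hence $\mathcal G_T\ge c|h_B|/\sqrt B$ for all $\eta$ and $T$. Together with Step 1, this proves (a), (b) and (c). ∎
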